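# The Cost of Growing a Restricted Boltzmann Machine One Hidden Unit at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Restricted Boltzmann Machine (RBM) that does not fit its target can always be improved by adding one hidden unit and leaving the other parameters untouched, as Le Roux and Bengio showed. We ask how many such improvements are needed when a small RBM fits the target. We first consider the uniform distribution on $n$-bit vectors of even parity, which $3n/2$ hidden units approximate arbitrarily well. Starting from the uniform model, the answer is $2^{n/3}$, up to polynomial factors. The lower bound assumes nothing about the weights or how they are found. It rises to $2^{n/2}$ if each new bias is optimized. Starting instead from a model that is *worse* by $\delta$ lowers the answer to $\min(2^{n/3},\delta^{-1/2})$. We then give a target with $O(n^2)$ hidden units whose cost remains exponential even when exponentially large temporary losses are allowed.

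## 1 Introduction

A natural way to choose the size of an RBM is to grow it. Freund and Haussler (1992) proposed creating the hidden units one at a time, and Ping, Liu, and Ihler (2016) derived a Frank–Wolfe method that inserts a unit and then refits the visible biases. Le Roux and Bengio (2008, Theorem 2.3) proved that growth never gets stuck: unless the model equals the target, some extra unit strictly reduces the KL divergence, with all earlier parameters frozen. This leaves open how the size of a grown RBM compares with that of the best one.

Later work on representation chooses all the units jointly. It has reduced the size of universal approximators (Montúfar & Ay, 2011; Montúfar & Rauh, 2017) and shown that parity has small RBMs (Martens, Chattopadhyay, Pitassi, & Zemel, 2013; Gu, Huang, & Yang, 2019). Martens et al. also proved an exponential lower bound, under a bound on the weights, for a target that is hard to represent at all.

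For ordinary neural networks, greedy growth converges at a rate polynomial in the total output weight of the target (DeVore & Temlyakov, 1996). Verbockhaven, Rudkiewicz, Chevallier, and Charpiat (2024) give rates in terms of the dataset. These arguments rescale or negate the output of the new unit, which an RBM cannot do. We know of no earlier lower bound that separates grown RBMs from general ones.

In this paper we show that the gap is exponential, and we determine its exact exponent for parity. The obstacle is one of representation. Unlike in statistical query bounds for parities (Kearns, 1998), the target is known, computation is unlimited, and the whole sequence of units may be planned in advance. The results do not cover methods that retrain earlier hidden units.

### 1.1 Background on RBMs

#### 1.1.1 Definitions and notation

Let $\mathrm{sp}(x)=\log(1+e^x)$. An RBM with $m$ hidden units defines the distribution

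$$p(v)\propto\exp\Big(b^Tv+\sum_{j=1}^m \mathrm{sp}(w_j^Tv+c_j)\Big),\qquad v\in\{0,1\}^n .$$

Adding a unit turns $p$ into $p_{w,c}\propto p\,(1+e^{w^Tv+c})$. We write $p_0$ for the target, $u$ for the uniform distribution, and $E_0$ and $E$ for the corresponding expectations. The **gain** of $p$ is

$$\Delta(p)=KL(p_0\|u)-KL(p_0\|p)=E_0\log(p/u).$$

Logarithms are natural, implied constants are absolute, and $n$ exceeds a sufficiently large absolute constant. We have not optimized powers of $n$.

#### 1.1.2 Growing an RBM

A **growth sequence** $p^0,p^1,\dots$ starts from an RBM without hidden units. Each step replaces $p$ by some $p_{w,c}$ of strictly larger gain.

Our lower bounds apply to a wider class. A **$\delta$-tolerant sequence** starts from $u$. Each step adds one hidden unit and may reset all the visible biases, subject only to $\Delta(p^t)\ge-\delta$. A growth sequence with $\Delta(p^0)\ge-\delta$ becomes $\delta$-tolerant when $p^0$ is replaced by $u$.

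In both cases, with $f_t=\log(p^t/u)$, the difference $h_t=f_t-f_{t-1}$ has the form $B+\mathrm{sp}(L)$ with $B$ and $L$ affine. We call such a function an **increment**.

## 2 Growing Parity Takes $2^{n/3}$ Hidden Units

In this section $\chi(v)=(-1)^{v_1+\dots+v_n}$, and $p_0=(1+\chi)u$ is uniform on the even vectors. The best RBM without hidden units is $u$, with $KL(p_0\|u)=\log 2$. We put

$$T^*(\delta)=\min(2^{n/3},\delta^{-1/2}),\qquad T^*(0)=2^{n/3}.$$

### 2.1 A Small Model can Represent Parity

Linear size is already known (Gu et al., 2019). We give a construction that will be reused later.

**Proposition 2.1.** *RBMs with at most $3n/2$ hidden units approximate $p_0$ arbitrarily well.*

*Proof.* With $s=\sum_iv_i$ and $j$ ranging over the odd positive integers below $n$,

$$4\sum_j(s-j)_+-s^2=-\mathbf 1[s\text{ odd}].\tag{1}$$

Up to an affine function, $-s^2$ equals $2\sum_{i<n}\big((n+1)v_i-1-\sum_{k>i}v_k\big)_+$. Multiply (1) by $K$ and replace each $(x)_+$ by $\mathrm{sp}(x)$, with the positive coefficients moved inside. As $K\to\infty$, the error tends to $0$ on even vectors, where no argument vanishes, and stays bounded on odd ones. □

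### 2.2 Each New Unit is Worth One Example

A unit devoted to one even vector gains about $2^{-n}$. We show that, for exponentially many steps, nothing does better. Put

$$\psi(x)=e^x-1-x,\qquad a=\frac1{72n^3},\qquad \psi_a(x)=\psi((x-a)_+),$$

$$\Psi(g)=1+\sum_{v\text{ odd}}\psi_a(g(v))+\frac12\sum_{v\text{ even}}\psi_a(g(v)).$$

Since $Ee^{f_t}=1$, the gain is a correlation minus a cost:

$$\Delta(p^t)=E\chi f_t-E\psi(f_t).\tag{2}$$

The first lemma says that the cost of a unit cancels its correlation, even if the unit is first lowered by $a$.

**Lemma 2.2.** *If $g=\mathrm{sp}(L)$ with $L$ affine, then $\sum_v\chi(v)g(v)\le\Psi(g)$.*

The next two say that an affordable increment is small on average, and that a small increment cannot lower the log-probability of *any* vector by much.

**Lemma 2.3.** *Let $e^{-n/16}\le\epsilon\le1$. If an increment satisfies $Ee^h\le1+\epsilon$ and $E_0h\ge-\epsilon$, then $E_0|h|\le41\sqrt\epsilon$.*

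**Lemma 2.4.** *There is a constant $K_1\ge1$ such that, for every increment with $E_0|h|\le n^{-4}$, some function $g\ge0$ satisfies*

$$\max_v|h(v)-g(v)|\le K_1n^4E_0|h|\qquad\text{and}\qquad\sum_v\chi(v)h(v)\le\Psi(g).$$

Proofs in appendix. Together they give the main lower bound.

**Theorem 2.5.** *For every $\delta\ge0$, every $\delta$-tolerant sequence and every $T\le n^{-20}T^*(\delta)$,*

$$KL(p_0\|p^T)\ge\log2-T2^{-n}.$$

*Proof.* Assume $T\ge1$. Write $\Delta_t=\Delta(p^t)$ and

$$\epsilon_t=E_0|h_t|,\qquad \beta_t=K_1n^4\sum_{s\le t}\epsilon_s,\qquad \kappa=T2^{-n}+\delta .$$

The bound on $T$ gives $T\sqrt\kappa\le2n^{-20}$.

Suppose first that $\beta_t\le a$ for some $t\le T$. Lemma 2.4 provides functions $g_s\ge0$ with $f_t\ge\sum_{s\le t}g_s-\beta_t$. The function $\psi_a$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. Hence $\psi(f_t)\ge\sum_s\psi_a(g_s)$. Summing the second inequality of Lemma 2.4 over $s$ and using (2), we obtain

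$$f_t\ge-\beta_t,\qquad \Delta_t+\tfrac14E_0\psi(f_t)\le t2^{-n}.\tag{3}$$

For any $f$, the inequality $\psi(x)\ge\psi(-|x|)$ and Jensen's inequality give

$$E_0\psi(f)\ge\psi(-E_0|f|)\ge\tfrac13\min(1,E_0|f|)^2.\tag{4}$$

As (3) also holds at every $s\le t$, and $\Delta_s\ge-\delta$, we get $E_0|f_s|\le\sqrt{12\kappa}$. Thus $\epsilon_s\le7\sqrt\kappa$ and

$$\beta_t\le7K_1n^4T\sqrt\kappa\le n^{-15}.\tag{5}$$

We now prove $\beta_t\le n^{-15}$ for all $t\le T$ by induction, starting from $\beta_0=0$. If it holds at $t-1$, then (3) gives

$$Ee^{h_t}\le e^{\beta_{t-1}}Ee^{f_t}\le1+2n^{-15},\qquad E_0h_t=\Delta_t-\Delta_{t-1}\ge-\kappa\ge-n^{-15}.$$

Lemma 2.3 yields $\epsilon_t=O(n^{-7.5})$, so $\beta_t=O(n^{-3.5})\le a$. Then (5) completes the induction, and (3) at $t=T$ proves the theorem. □

Optimizing each step makes matters worse.

**Theorem 2.6.** *Consider a growth sequence from $u$ in which $\partial KL(p_0\|p_{w,c})/\partial c\le0$ at every chosen $(w,c)$. Then the conclusion of Theorem 2.5 holds for all $T\le n^{-20}2^{n/2}$.*

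The hypothesis holds whenever $c$ is optimal for the chosen $w$, however $w$ was found.

*Proof.* Let $y=e^{w^Tv+c}$ and $e^{h_t}=(1+y)/Z$. The derivative equals $E_0(1+y)^{-1}-Z^{-1}$, so $E_0e^{-h_t}\le1$. Hence $E_0\psi(-h_t)\le\Delta_t-\Delta_{t-1}$. Whenever $\beta_t\le a$, (3), (4) and Cauchy–Schwarz give

$$\sum_{s\le t}\epsilon_s\le\sqrt{3t\Delta_t}\le\sqrt3\,T2^{-n/2}.$$

This implies $\beta_t\le n^{-15}$ and replaces (5). The rest of the induction is unchanged, with $\delta=0$. □

### 2.3 A Matching Construction

**Theorem 2.7.** *Let $p^0$ be an RBM without hidden units with $KL(p_0\|p^0)=\log2+\delta$, where $0\le\delta\le1$. Some growth sequence from $p^0$ reaches $KL(p_0\|p^T)\le2^{-n/2}$ with $T\le n^{13}T^*(\delta)$.*

*Proof sketch.* We make every step improve the likelihood by almost nothing, and hold the gain we could have taken in reserve, as a deliberate error in the means of the visible units. A reserve $\kappa$ permits steps of size about $\sqrt\kappa$. About $\kappa^{-1/2}$ such steps build the function (1) on a subcube of mass about $\kappa$, and this enlarges the reserve. Creating the first reserve takes about $2^n\kappa$ memorized examples. The two costs balance at $\kappa=2^{-2n/3}$. A start that is worse by $\delta$ supplies a reserve $\delta$ for free. □

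Full proof in appendix.

By Theorems 2.5 and 2.7, for any fixed error in $(0,\log2)$, the shortest growth sequence reaching that error has length $T^*(\delta)$ up to polynomial factors.

## 3 Growth with a Large Tolerance

### 3.1 A Target for which Tolerance Does Not Help

Parity becomes cheap once $\delta$ is inverse polynomial. One might therefore hope that a little tolerance always closes the gap. It does not.

**Theorem 3.1.** *There is $c_0>0$ such that, for every large $n$ divisible by $3$, some $p_0$ on $\{0,1\}^n$ has both of the following properties.*

1. *RBMs with $O(n^2)$ hidden units approximate $p_0$ arbitrarily well.*
2. *Every $2^{c_0n}$-tolerant sequence has $KL(p_0\|p^T)\ge c_0n$ for all $T\le2^{c_0n}$.*

Proof in appendix.

This target requires a weighted sum of three-bit parities to be exponentially close to zero. Hiding precise weights behind parities is an idea from threshold circuits (Goldmann, Håstad, & Razborov, 1992). The Fourier estimate we use is of the kind found in random number partitioning (Borgs, Chayes, & Pittel, 2001). The additional step is to show that growth itself bounds the size of every increment, so that no bound on the weights has to be assumed.

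### 3.2 Open Questions on Growth

- Is $2^{n/2}$ the true cost of parity when the best unit is added at each step, or is the cost closer to $2^n$?
- How many units must be added or retrained together before every small RBM can be reached in polynomially many improving steps?

## 4 Conclusions

One more hidden unit always helps, but a model built from such improvements can be exponentially larger than necessary. For parity, a linear number of jointly chosen units suffices. Up to polynomial factors, the best growth sequence from the uniform model needs $2^{n/3}$ units, and one that optimizes each bias needs at least $2^{n/2}$. Our lower bounds share a cause: an affordable unit can sharply raise the probability of a few vectors, but it cannot sharply lower that of any.

## References

Borgs, C., Chayes, J., & Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms*, *19*.

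DeVore, R., & Temlyakov, V. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics*, *5*.

Freund, Y., & Haussler, D. (1992). Unsupervised learning of distributions on binary vectors using two layer networks. In *Advances in Neural Information Processing Systems 4*.

Goldmann, M., Håstad, J., & Razborov, A. (1992). Majority gates vs. general weighted threshold gates. *Computational Complexity*, *2*.

Gu, L., Huang, J., & Yang, L. (2019). On the representational power of restricted Boltzmann machines for symmetric functions and Boolean functions. *IEEE Transactions on Neural Networks and Learning Systems*, *30*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, *45*.

Le Roux, N., & Bengio, Y. (2008). Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation*, *20*.

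Martens, J., Chattopadhyay, A., Pitassi, T., & Zemel, R. (2013). On the representational efficiency of restricted Boltzmann machines. In *Advances in Neural Information Processing Systems 26*.

Montúfar, G., & Ay, N. (2011). Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. *Neural Computation*, *23*.

Montúfar, G., & Rauh, J. (2017). Hierarchical models as marginals of hierarchical models. *International Journal of Approximate Reasoning*, *88*.

Montúfar, G., Rauh, J., & Ay, N. (2011). Expressive power and approximation errors of restricted Boltzmann machines. In *Advances in Neural Information Processing Systems 24*.

Ping, W., Liu, Q., & Ihler, A. (2016). Learning infinite RBMs with Frank-Wolfe. In *Advances in Neural Information Processing Systems 29*.

Rogozin, B. (1961). An estimate for concentration functions. *Theory of Probability and its Applications*, *6*.

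Verbockhaven, M., Rudkiewicz, T., Chevallier, S., & Charpiat, G. (2024). Growing tiny networks: Spotting expressivity bottlenecks and fixing them optimally. arXiv:2405.19816.

## 5 Appendix

### 5.1 Proof of Lemma 2.2

Let $y=e^L$, so that $g=y-\psi(g)$. Define $\phi=\psi(g)$ on even vertices and $\phi=\psi_a(g)-\psi(g)$ on odd ones. We must bound

$$X=\sum\chi g-\sum_{\rm odd}\psi_a(g)=\sum\chi y-\sum\phi$$

by $1+\frac12\sum_{\rm even}\psi_a(g)$.

Put $y_*=1/(6n^2)$. At odd vertices $\phi\ge-ay$, because $\psi'\le y$ on $[0,g]$. At even vertices with $y>y_*$,

$$\phi=y-\log(1+y)\ge\frac{y^2}{2(1+y)}\ge\frac{y_*y}3\ge 2nay+n^2y_*^3.\tag{6}$$

Identify each vertex with the set $S$ of coordinates in which it differs from a fixed maximizer of $L$. Then $y(S)=y(\emptyset)\prod_{i\in S}r_i$ with $0<r_i\le1$. The words even and odd still refer to $\chi$. Form the tree with root $\emptyset$ in which the parent of $S$ is $S\setminus\{\max S\}$.

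The set $U=\{y>y_*\}$ is closed under taking parents. Its complement is a disjoint union of full subtrees, whose roots we call *frontier* vertices. On the subtree of a frontier vertex $S$, with $\max\emptyset=0$,

$$\sum\chi\psi(g)=\chi(S)\sum_{k\ge2}\frac{(-1)^k}k\,y(S)^k\prod_{i>\max S}(1-r_i^k).$$

The products lie in $[0,1]$, and the terms with $k\ge3$ total at most $\frac23y_*^3$ in absolute value. Also $\psi(g)\ge y^2/2-y^3/3$. So the sum of $\phi$ on this subtree is at least $-y_*^3$ if $S$ is even, and at least $-ay(S)-y_*^3$ if $S$ is odd. If $U$ is empty, then $|\sum\chi y|=y(\emptyset)\prod(1-r_i)\le y_*$, and $X\le1$ follows. Assume from now on that $\emptyset\in U$.

We have shown that $\sum\phi$ is at least the sum of $\phi$ over the even vertices of $U$, minus two kinds of debts:

- Each odd vertex in $U$ or in the frontier owes $ay$. Unless it is the root, charge this to its parent.
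- Each frontier vertex owes $y_*^3$. If its depth is at least $3$, charge this to whichever of its parent and grandparent is even. The remaining debts of this kind total at most $2n^2y_*^3\le0.01$.

A non-root even vertex of $U$ is charged at most $nay+n^2y_*^3$. By (6) it retains at least $ay$.

Let $\Pi=\prod(1-r_i)$ and $R=\sum r_i$, so that $\sum\chi y=\chi(\emptyset)y(\emptyset)\Pi$. Suppose the root is even. Since $\Pi\le1-\max r_i$, we have $\Pi+aR\le1$, and therefore

$$X\le y(\emptyset)(\Pi+aR)-\psi(g(\emptyset))+0.01\le g(\emptyset)+0.01\le1+\tfrac12\psi_a(g(\emptyset)).$$

The last step uses $x-\frac12\psi(x)\le\frac32\log3-1<0.65$.

Suppose the root is odd. Its children in $U$ retain a total of at least $ay(\emptyset)R-nay_*$. Since $\Pi\ge1-R$,

$$X\le ay(\emptyset)(1-\Pi-R)+nay_*+0.01\le1.\qquad\square$$

### 5.2 Proof of Lemma 2.3

Write $e^h=\alpha_1\rho_1+\alpha_2\rho_2$, where $\alpha_1,\alpha_2>0$, $\alpha_1+\alpha_2\le1+\epsilon$, and each $\rho_j$ has the form $\rho=\prod_i(1+m_i(-1)^{v_i})$ with $|m_i|<1$.

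Call $\rho$ flat if $\sum m_i^2\le n/2$. In that case $|E_0\rho-1|=\prod|m_i|\le2^{-n/2}\le\epsilon$. Otherwise

$$E_0\sqrt\rho\le2E\sqrt\rho\le2\prod(1-m_i^2/8)\le2\epsilon .$$

Let $\Phi$ be the sum of the terms $\alpha_j\rho_j$ with $\rho_j$ flat. Then $E_0\Phi\le1+3\epsilon$ and $E_0|e^{h/2}-\sqrt\Phi|\le6\epsilon$. Also $E_0e^{h/2}\ge1-\epsilon/2$. Hence $E_0(\sqrt\Phi-1)^2\le16\epsilon$, and so $E_0|e^{h/2}-1|\le10\sqrt\epsilon$. The lemma follows from $|h|=2h_+-h\le4|e^{h/2}-1|-h$. □

### 5.3 Proof of Lemma 2.4

Let $h=B+\mathrm{sp}(L)$ and $\eta=32nE_0|h|$. Reflect and permute the coordinates so that the weights of $L$ satisfy $w_1\ge\dots\ge w_n\ge0$. The support of $p_0$ becomes one of the two parity classes, say $P$.

For a vertex $x$, let $N(x)$ consist of the points of $P$ that differ from $x$ in at most one of the coordinates $7,\dots,n$. These sets have $32(n-5)$ points each and cover $P$ evenly. So for some $x$ we have $|h|\le\eta$ on $N=N(x)$.

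A *quarter* is a subcube obtained by fixing $v_1$ and $v_2$. We use two facts.

**(i)** An affine function bounded by $\theta$ on the points of $N$ in a quarter is bounded by $2n\theta$ on that quarter. Indeed, for each $i\ge3$, these points include a parity class of a three-dimensional subcube in which $v_i$ is free. There the constant function and the three coordinate signs are orthonormal, so the slope in $v_i$ is at most $2\theta$ in absolute value.

**(ii)** If $N$ contains $z$, $z+d$, $z+d'$ and $z+d+d'$, with $d,d'\ge0$, then the mixed difference of $h$ gives

$$\int_0^{w^Td}\!\!\int_0^{w^Td'}\mathrm{sp}''(L(z)+s+t)\,dt\,ds\le4\eta .$$

**Case 1: $w_2<1/n$.** Fix $v_1$. Then $L$ ranges over an interval of length at most $1$. Let $M$ be the maximum of $\mathrm{sp}''$ on it. The minimum is at least $M/e$, since $|(\log \mathrm{sp}'')'|\le1$. Apply (ii) with $d=e_2+e_4$ and $d'=e_3+e_5$, choosing $z_6$ so that $z\in P$. This gives $Mw_2w_3\le4e\eta$.

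By Taylor's theorem, on each quarter $h$ is within $M(nw_3)^2/2=O(n^2\eta)$ of an affine function. By (i), $|h|=O(n^3\eta)$ everywhere, and we take $g=0$.

The sigmoid $\mathrm{sp}'$ is analytic and bounded by $1$ on the strip $|\mathrm{Im}\,z|\le1$. Cauchy's estimate gives $|\mathrm{sp}^{(n-1)}|\le(n-2)!$ on the real line. Therefore

$$\Big|\sum\chi h\Big|\le2\,(n-2)!\prod_{i\ge2}w_i\le1=\Psi(0).$$

**Case 2: $w_2\ge1/n$.** For each setting of $v_6,\dots,v_n$ that occurs in $N$, let $z\in P$ have that setting and $z_1=\dots=z_4=0$. Put

$$I=[L(z),\ L(z)+w_1+w_2+w_3+w_4].$$

This interval contains $L(v)$ for every $v\in P$ with that setting. This is clear if $v_5=z_5$. Otherwise $v$ has one or three ones among its first four coordinates, and the claim follows from $w_5\le w_4$.

Apply (ii) with $d=e_1+e_3$ and $d'=e_2+e_4$. For each $\zeta\in I$, the domain of integration contains a square of side $1/n$ on which the argument is within $1$ of $\zeta$. Since $\mathrm{sp}''(t)\ge e^{-|t|}/4$,

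$$e^{-|\zeta|}\le16en^2\eta<1 .$$

In particular $0\notin I$. Each $I$ is a translate, by at most $w_5+w_6+w_7$, of the interval for the setting of $x$, so it meets that interval. Hence all the intervals lie on the same side of $0$.

Using $\mathrm{sp}(L)=L+\mathrm{sp}(-L)$ if necessary, write $h=B'+g$, with $B'$ affine and $g=\mathrm{sp}(\pm L)\le16en^2\eta$ on $N$. By (i), $|B'|=O(n^3\eta)$ everywhere. Since $\sum\chi B'=0$, Lemma 2.2 finishes the proof. □

### 5.4 Proof of Theorem 2.7

We describe a model by a positive function $F$, up to a constant factor, with gain $\Delta(F)=E_0\log F-\log EF$. A *tilt* of $F$ is a function $F^b=Fe^{b^Tv}$.

A *move* adds to $\log F$ a finite pointwise limit of functions $\mathrm{sp}(L)+\text{const}$. Affine functions are moves, by letting $c\to\infty$. So is $\mathbf 1_D\,\mathrm{sp}(L)$ for a subcube $D$, by subtracting from $L$ a large multiple of the Hamming distance to $D$ (compare Montúfar, Rauh, & Ay, 2011). In particular $\lambda\mathbf 1_D$ is a move for $\lambda>0$.

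It suffices to find strictly improving moves that end at divergence $O(2^{-2n/3})$. By continuity, the finitely many strict inequalities then survive with finite weights.

#### 5.4.1 Neutral moves

Fix a level $\ell$. Let $g\ge0$ be a nonzero move that vanishes on a half-cube, that is, a set defined by fixing one coordinate $v_i$. Call $g$ *neutral* at $F$ if some $b$ satisfies

$$\Delta(F^be^g)=\Delta(F^b)>\ell .$$

This property is unchanged when $F$ is tilted.

**Lemma 5.1.** *Suppose that $k$ successive neutral moves lead from $F$ to $F'$, with $\Delta(F')>\ell$. Then $2k+1$ strictly improving moves lead from any tilt of $F$ of gain $\ell$ to $F'$.*

*Proof.* Choose $\ell'>\ell$ below $\Delta(F')$ and below the $k$ gains that witness neutrality. Suppose we are at a tilt of $G$ with gain $\ell_1<\ell'$, and the next neutral move is $g$, with witness $b^*$.

Pick $\ell_2\in(\ell_1,\ell')$. The function $b\mapsto\Delta(G^b)$ is concave. It tends to $-\infty$ at infinity, because the mean of $p_0$ is the centre of the cube. So $\{b:\Delta(G^b)\ge\ell_2\}$ is a compact convex set with $b^*$ in its interior. Its boundary is connected, and the gain there is $\ell_2$.

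If $q^b$ is the distribution proportional to $G^b$, then

$$\Delta(G^be^g)-\Delta(G^b)=E_0g-\log\big(1+E_{q^b}(e^g-1)\big).$$

This vanishes at $b^*$. It is strictly monotone in $b_i$, where $v_i$ defines the half-cube on which $g=0$. So it takes both signs on the boundary, and hence arbitrarily small positive values.

Go to such a boundary point by an affine move, then add $g$. Both moves improve the gain, which stays below $\ell'$. After $k$ repetitions, one affine move removes the tilt. □

Say that $F$ is *$\alpha$-balanced* on $D$ if its distribution $q$ satisfies $|q(D)/u(D)-1|\le\alpha$.

**Lemma 5.2.** *There is a constant $K_2$ with the following property. Let $D_1,\dots,D_k$ be proper subcubes of positive dimension, and let $0<k\lambda\le\alpha\le1/K_2$. Suppose that $F$ is $\alpha$-balanced on these subcubes and on all half-cubes, and that $\Delta(F)\ge\ell+K_2\alpha^2$. Then the successive moves $\lambda\mathbf 1_{D_1},\dots,\lambda\mathbf 1_{D_k}$ are neutral.*

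*Proof.* Each intermediate function lies between $F$ and $e^\alpha F$, so its distribution $q$ is $O(\alpha)$-balanced on the same sets. Since $p_0(D)=u(D)$, the move $\lambda\mathbf 1_D$ changes the gain by

$$\lambda u(D)-\log\big(1+(e^\lambda-1)q(D)\big)=O(\lambda\alpha).$$

These changes total $O(\alpha^2)$. The change is zero exactly when

$$q(D)=\frac{e^{\lambda u(D)}-1}{e^\lambda-1}=u(D)(1+O(\alpha)).$$

Take a half-cube $H\supseteq D$. Tilting by $e^{\tau\mathbf 1_H}$ multiplies $q(D)$ by $e^\tau/(1+(e^\tau-1)q(H))$. As $q(H)=\frac12+O(\alpha)$, some $\tau=O(\alpha)$ gives the required value. This tilt changes the gain by $\tau/2-\log(1+(e^\tau-1)q(H))=O(\alpha^2)$. □

We call the moves of Lemma 5.2 a *round*.

A *cell* $C$ of depth $d$ is a subcube that fixes the first $d$ coordinates. For $l\le d$, let $H_l$ be the half-cube that agrees with $C$ in coordinate $l$. Let $C_l$ be the subcube of vectors whose first disagreement with $C$ is at $l$. Up to additive constants, for $i,j>d$,

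$$\begin{aligned}
-\mathbf 1_C&=\sum_l\mathbf 1_{C_l},\\
\mathbf 1_C&=\sum_l\Big(\mathbf 1_{H_l}+\sum_{k<l}\mathbf 1_{C_k\setminus H_l}\Big),\\
-v_iv_j\mathbf 1_C&=(1-v_i)+v_i(1-v_j)+\sum_lv_iv_j\mathbf 1_{C_l}.
\end{aligned}\tag{7}$$

Every nonzero term on the right is the indicator of a subcube that is disjoint from $C$ or has codimension at most $2$. Positive multiples of the left sides can therefore be added by repeated rounds.

#### 5.4.2 Creating a reserve

Let $C^*$ be the cell in which the first $\lceil2n/3\rceil$ coordinates are $1$. We first produce a level $\ell$, a number $\mu=2^{-d^*}\ge\frac12T^*(\delta)^{-2}$ with $d^*\ge1$, and a function $F^*$ such that

$$\tfrac12\le F^*\le3,\qquad F^*=1\text{ outside }C^*,\qquad\Delta(F^*)\ge\ell+\Omega(\mu).\tag{8}$$

If $\delta\ge2^{-2n/3}$, take $\ell=-\delta$, $F^*=1$ and $\delta/2\le\mu<\delta$. The starting model is then a tilt of $F^*$ of gain $\ell$.

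Otherwise, go to $u$ by an affine move if $\delta>0$, and let $\mu=u(C^*)$. Choose a cell $C'\subset C^*$ that fixes $k$ further coordinates, where $k$ is a constant chosen below. Put $\nu=u(C')=2^{-k}\mu$.

Multiply $F$ by $3$ at the even points of $C'$, one at a time. This takes at most $2^{n/3}$ moves, and each gains at least $2^{1-n}(\log3-1)>0$. Call the result $G=1+(1+\chi)\mathbf 1_{C'}$, and set $\ell=\Delta(G)$. All later moves will be neutral.

For each of the $k$ further coordinates, let $\sigma_i=1$ if $v_i$ agrees with $C'$, and $\sigma_i=-1$ otherwise. Define

$$R=\prod_i(1-\nu\sigma_i),\qquad F_x=GR\,e^{-x\mathbf 1_{C^*}},\qquad0\le x\le x_0=2^{-k-2}.$$

Multiplication by $R$ is a tilt. We have $F_x=R$ outside $C^*$, and $E|F_x-R|\le2\nu$. The mean of $R$ is $1$ on each $C^*_l$, and within $\nu$ of $1$ on each half-cube. So $F_x$ is $10\nu$-balanced on these sets. With $\nu'=\nu(1-\nu)^k$,

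$$\Delta(F_0)-\ell=\frac k2\log(1-\nu^2)+\log\frac{1+\nu}{1+\nu'}\ge\frac{k\nu^2}3,$$

$$\frac d{dx}\Delta(F_x)=\frac{e^{-x}(\mu+\nu')}{1-\mu+e^{-x}(\mu+\nu')}-\mu\ge\frac\nu3 .$$

Take $k=\lceil300K_2\rceil$. Then Lemma 5.2 applies at $F_x$ with $\alpha^2=\nu(k\nu+x)/(3K_2)$. By the first line of (7), one round can advance $x$ by any amount up to $\alpha/n$. A full round increases $\sqrt{k\nu+x}$ by $\Omega(\sqrt\nu/n)$. So $O(n^22^{n/3})$ neutral moves reach $x_0$.

Set $F^*=Ge^{-x_0\mathbf 1_{C^*}}$, which is a tilt of $F_{x_0}$. The same derivative bound, with $\nu$ in place of $\nu'$, gives $\Delta(F^*)\ge\ell+\nu x_0/3$. This proves (8).

#### 5.4.3 Building parity cell by cell

Order the following blocks of the cube. First come the vectors whose first $d^*$ coordinates vanish. Then, for $l=d^*,\dots,1$, come those whose first $1$ is in position $l$. Cut each block into $2^{\lceil4\log_2n\rceil}$ equal cells, and take the cell containing $C^*$ last.

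There are $O(n^5)$ cells, each of depth at most $3n/4$. If the current cell $C$ has uniform mass $m$ and the earlier cells have total mass $\theta$, then

$$m\le n^{-4}(\mu+\theta).\tag{9}$$

We maintain $F=F^*(1+\chi+O(e^{-n}))$ on earlier cells and $F=F^*$ on later ones.

Let $s$ be the sum of the $r$ free coordinates of $C$. Complement one of them if necessary, so that a point of $C$ is even exactly when $s$ is even. The plan for $C$ is as follows.

1. Add $-ns^2\mathbf 1_C$ by rounds.
2. For each odd $j<r$, in increasing order, adjust the additive constant $x$ on $C$ to a value $x_j$ by rounds. Then make the move $g_j=\mathbf 1_C\,\mathrm{sp}(4n(s-j))$.
3. Adjust $x$ to $\log2$ by rounds.

Before the move $g_j$, we have $F=F^*e^{x+\Phi_j}$ on $C$, where

$$\Phi_j=-ns^2+\sum_{0<i<j,\ i\text{ odd}}\mathrm{sp}(4n(s-i)).$$

With $(\cdot)_+$ in place of $\mathrm{sp}$, this equals $-n\mathbf 1[s\text{ odd}]$ for $s<j$, by (1), and $-n(s-j+1)^2$ for $s\ge j$. The replacement changes it by $O(e^{-4n})$ at even $s$ and by $O(1)$ at odd $s$. So

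$$e^{\Phi_j}=\mathbf 1[s<j,\ s\text{ even}]+O(e^{-n}).\tag{10}$$

Thus the plan leaves $F$ in the required form on $C$.

*The moves $g_j$ are neutral.* Let $B_j$, $M_j$ and $N_j$ count the even points of $C$ with $s=j+1$, $s\ge j+1$ and $s\le j+1$ respectively. All are positive. Unimodality of the binomial coefficients gives $\min(M_j,N_j)\le nB_j$, so $M_jN_j\le nB_j2^r$. By the definition of $g_j$ and by (10),

$$2^{-n}B_j\le E_0g_j=O(n^22^{-n}M_j),\qquad E[F(e^{g_j}-1)]=\Theta(2^{-n}e^xB_j).$$

For $e^x=O(n^2M_j/B_j)$, both before and after the move,

$$E[F\mathbf 1_C]=O(2^{-n}e^xN_j)=O(n^3m)=o(1),$$

and so $EF=1+o(1)$. The change in gain is

$$E_0g_j-\log\big(1+E[F(e^{g_j}-1)]/EF\big).$$

It is positive when $e^x$ is a small constant, and negative when $e^x$ is a large constant times $n^2M_j/B_j$. Let $x_j$ be a zero in between. Then $|x_j|=O(n)$.

The mass $E[F\mathbf 1_C]$ is monotone in $x$, and step 1 only lowers it. Hence, between rounds and throughout the plan,

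$$E[F\mathbf 1_C]=O(n^3m),\qquad \log F\ge-O(n^3)\text{ on }C.$$

The earlier cells have added $\theta\log2+O(e^{-n})$ to the gain. By (8) and (9),

$$\Delta(F)\ge\ell+\Omega(\mu+\theta).\tag{11}$$

So $g_j$ is neutral, with witness $b=0$.

*The rounds are neutral.* Take $\alpha=\sqrt{(\mu+\theta)/n}$. By (11), only the balance hypothesis of Lemma 5.2 remains to be checked. Let $D$ be a subcube from (7), a half-cube, or the whole cube. The mean of $F$ on $D$ differs from $1$ by three contributions.

- Earlier cells contribute $O(e^{-n})$. Each nonempty intersection of $D$ with such a cell has a free coordinate, so $\chi$ sums to zero on it.
- The cell $C$ contributes $O(n^3m)=O(\alpha^2)$, since $D$ is disjoint from it or has codimension at most $2$.
- The cell $C^*$ contributes $O(n^42^{-2n/3})$. Indeed, if $C\subset\{v_1=0\}$, any $D$ that meets $C^*$ has codimension at most $3$. If $C\subset\{v_1=1\}$, then $u(D)\ge m/4=\Omega(n^{-4})$.

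All three are $o(\alpha)$, as required.

*Counting.* Step 1 uses at most $n^3$ subcubes per round, with $\lambda=\alpha/n^3$, so it takes $O(n^7/\alpha)$ moves. The adjustments of $x$ have total length $O(n^2)$ and use at most $n^2$ subcubes per round, so they take $O(n^6/\alpha)$ moves. In each case the last round is shortened as needed. Over all cells this is $O(n^{12.5}\mu^{-1/2})$ neutral moves.

The final function is $F^*(1+\chi+O(e^{-n}))$, whose divergence from $p_0$ is $O(2^{-2n/3})$. Applying Lemma 5.1 to the whole list of neutral moves proves the theorem. □

### 5.5 Proof of Theorem 3.1

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. Suppose each of $k$ independent real variables lies in any closed interval of length $\lambda$ with probability at most $3/4$. Then their sum lies in any such interval with probability $O(k^{-1/2})$. Fix $k_0\ge1$ so that this bound is below $1/4$ for $k>k_0$.

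**The target.** Split the $n=3N$ bits into $N$ blocks of three, with parities $z_1,\dots,z_N\in\{\pm1\}$. For $w\in[0,1]^N$ put $W=\sum w_iz_i$ and

$$\gamma_s=\frac1se^{-W^2/2s^2}=\frac1{\sqrt{2\pi}}\int e^{-s^2\theta^2/2}e^{\mathrm i\theta W}d\theta,\qquad Z_s=E\gamma_s .$$

Every Fourier coefficient of $z\mapsto e^{\mathrm i\theta W}$ is bounded in modulus by

$$\Pi(\theta)=\prod_i\max(|\cos\theta w_i|,|\sin\theta w_i|).$$

For uniformly random $w$, there is a constant $\rho<1$ such that $\Pi(\theta)$ has mean at most $\rho^N$ whenever $|\theta|\ge1/k_0$. Indeed, the mean of one factor is continuous in $\theta$, is below $1$ for $\theta\ne0$, and tends to $2\sqrt2/\pi$. Put $\tau=\rho^{N/4}$ and $\sigma=\tau^2$. By averaging, we may fix $w$ with

$$\frac1{\sqrt{2\pi}}\int_{|\theta|\ge1/k_0}e^{-\sigma^2\theta^2/2}\,\Pi(\theta)\,d\theta\le\frac{\rho^N}\sigma=\tau^2.\tag{12}$$

Let $p_0=u\gamma_\sigma/Z_\sigma$ and $\tilde p=u\gamma_\tau/Z_\tau$. The function $\log p_0$ is a sum of $O(n^2)$ functions of six bits. Up to a constant, each of these is a sum of at most $64$ moves $\lambda\mathbf 1_D$. This proves the first property.

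**Estimates.** Let $\sigma\le s\le\tau$, and condition on the parities of a set $J$ of at most $k_0$ blocks. By (12), the frequencies $|\theta|\ge1/k_0$ contribute $O(\tau^2)$ to $E[\gamma_s\mid z_J]$. For the other frequencies, the real part of the integrand is

$$e^{-s^2\theta^2/2}\cos\Big(\theta\sum_{i\in J}w_iz_i\Big)\prod_{i\notin J}\cos\theta w_i .$$

This is positive, and it is $\Omega(1)$ for $|\theta|\le N^{-1/2}$. Hence

$$\Omega(n^{-1/2})\le E[\gamma_s\mid z_J]\le1.\tag{13}$$

In particular $E_0e^{3W^2/8\sigma^2}=2Z_{2\sigma}/Z_\sigma=O(\sqrt n)$, so $E_0W^2/\sigma^2=O(\log n)$ by Jensen's inequality. Therefore

$$KL(p_0\|u)\ge\log\frac1\sigma-O(\log n),\qquad KL(\tilde p\|u)\le\log\frac1\tau+O(\log n).\tag{14}$$

For $|\theta|\le1$, the Gaussian factors for $s=\sigma$ and $s=\tau$ differ by at most $\tau^2$. Together with (12) and (13), this shows that every Fourier coefficient of $\nu=(p_0-\tilde p)/u$ is at most $\epsilon=O(\sqrt n\,\tau^2)$ in absolute value.

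**Halfspaces do not distinguish $p_0$ from $\tilde p$.** Let $x$ collect the first bit of each block, and $x'$ the other bits. Expanding $\nu$ and using Bessel's inequality gives

$$|E[\nu\,\phi(x)\phi'(x')]|\le\epsilon\,\|\phi\|_2\|\phi'\|_2$$

for all functions $\phi,\phi'$. After the values of $x$ are suitably ranked, a halfspace $H$ has the form $\{\mathrm{rank}(x)>t(x')\}$, which compares two $(N+1)$-bit integers.

Split $H$ according to the most significant bit in which these integers differ. Each of the $N+1$ parts is a union of rectangles, indexed by the common prefix, with pairwise disjoint sets of rows and of columns. Cauchy–Schwarz bounds the contribution of each part by $\epsilon$. So

$$|E\nu\mathbf 1_H|\le(N+1)\epsilon.\tag{15}$$

**Increments are bounded.** Consider a $\delta$-tolerant sequence. Since $f_t\le n$ and $E_0f_t\ge-\delta$, we have $E_0|f_t|\le2n+\delta$. Write an increment as $h_t=\log(e^{A_1}+e^{A_2})$ with $A_1,A_2$ affine, and let $M=\max(A_1,A_2)$. Then $E_0|M|\le\eta$, where $\eta=4n+2\delta+1$.

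Under $p_0$, given $z$, the blocks are independent and each is uniform on a parity class. Suppose an affine function has a slope above $3\lambda$ in absolute value in some block. That block's contribution then has variance above $9\lambda^2/4$, and so range above $3\lambda$. It therefore lies in any interval of length $2\lambda$ with probability at most $3/4$.

By Markov's inequality we may assume $p_0(|A_1|\le2\eta)\ge1/4$. So at most $k_0$ blocks contain a slope of $A_1$ above $6\eta$. Let $Q$ be any of the $O(1)$ subcubes obtained by fixing those blocks. By (13), $p_0(Q)=\Omega(n^{-1/2})$, so $|M|\le n\eta$ with probability above $3/4$ given $Q$. There are two cases.

- If $|A_1|\le n\eta$ somewhere on $Q$, then $|A_1|\le7n\eta$ on all of $Q$.
- Otherwise $|A_2|\le n\eta$ with probability above $3/4$ given $Q$. Then $A_2$ has no slope above $3n\eta$ in a free block, so $|A_2|\le4n^2\eta$ on $Q$.

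In either case $h_t=B+\mathrm{sp}(L)$ on $Q$ with $|B|\le4n^2\eta$. Hence $h_t\ge-4n^2\eta$ everywhere. For $t\le T$ it follows that $f_{t-1}\ge-4Tn^2\eta$, and so $h_t\le n+4Tn^2\eta$. Thus both $B$ and $\mathrm{sp}(L)$ are $O(Tn^2\eta)$ on $Q$.

**Conclusion.** On the cube, the intersection of a halfspace with a subcube is again a halfspace. Decomposing $B$ and $\mathrm{sp}(L)$ into superlevel sets on each $Q$ therefore writes $f_T$ as a combination of halfspace indicators of total absolute weight $O(T^2n^2\eta)$. By (15),

$$|E\nu f_T|=O(T^2n^4\eta\tau^2)\le1\qquad\text{whenever }T,\delta\le\tau^{-1/2}.$$

Consequently $\Delta(p^T)\le E_{\tilde p}f_T+1\le KL(\tilde p\|u)+1$. By (14),

$$KL(p_0\|p^T)\ge\log(1/\tau)-O(\log n).$$

Since $\tau=\rho^{n/12}$, any sufficiently small $c_0$ gives the second property. □
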